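\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\myspan}[1]{\langle #1\rangle}

\begin{document}

\title[Optimal sparse dictionaries for manifolds]{Optimal Sparse Dictionaries for Manifolds: the Critical Ambient Dimension for Geometric Multi-Resolution Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $d$-dimensional $\mathcal C^2$ manifold in $\R^D$ can be encoded by Geometric Multi-Resolution Analysis (GMRA) with a dictionary of $N$ vectors, $d+1$ coefficients per point, and error $O(N^{-2/d})$. We ask whether any other dictionary does better. The answer changes when $D$ reaches $4^d$, up to factors polynomial in $d$. Below this critical dimension, an explicit multi-scale dictionary with the same sparsity guarantees a strictly better rate on every manifold, and about $\log_2(D/d)$ coefficients already match the rate of GMRA. Above it, GMRA is rate-optimal among all dictionaries, and the optimal error with $m$ coefficients is $N^{-2/d-(m-d-1)/(D-m)+o(1)}$ for $d+1\le m\le D/(2d+2)$. The lower bounds hold in a fixed ambient dimension, with no restriction on the atoms, the coefficients or the encoder. The results extend to $\mathcal C^{1+\alpha}$ manifolds. Finally, we show that if the threshold given by our construction is exact for $\mathcal C^{1+\alpha}$ curves, then the Kakeya conjecture for upper Minkowski dimension holds in all dimensions.
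\end{abstract}

\maketitle

\section{Introduction}

We study how efficiently a $d$-dimensional manifold $\M\subset\R^D$ can be represented by sparse linear combinations of vectors from a finite dictionary. Allard, Chen and Maggioni \cite{ACM} describe this problem by three parameters: the number $N$ of atoms, the number $m$ of atoms used for each point, and the precision $\epsilon$. They point out that dictionaries found by black-box optimization say little about how these parameters are related. Their Geometric Multi-Resolution Analysis (GMRA) gives one achievable relation. If $\M$ is of class $\mathcal C^{1+\alpha}$, the centers and local planes at a suitable scale give
\begin{equation}\label{e:gmra}
m=d+1,\qquad \epsilon=O\big(N^{-(1+\alpha)/d}\big).
\end{equation}
It is natural to expect that \eqref{e:gmra} cannot be improved once $d\ll D$. This turns out to be true only when $D$ is exponentially large in $d$. The question is related to several lines of work.

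{\bf Dictionaries adapted to manifolds}. Maggioni, Minsker and Strawn \cite{MMS} proved that \eqref{e:gmra}, with $\alpha=1$, can be attained from finitely many samples, and Liao and Maggioni \cite{LM} made the construction adaptive. Local coordinate coding \cite{YZG} and $k$-flats \cite{CPR} also rest on local linear approximation. The same three parameters govern the scaling of sparse autoencoders, where the role of intrinsic dimension and curvature has been examined empirically \cite{ZTNR}. These works analyze particular methods. We are not aware of a matching lower bound, in a fixed ambient dimension, that applies to all dictionaries.

{\bf Widths and universal dictionaries}. The best error achievable with given $N$ and $m$ is the dictionary-based width of Balabanov and Nouy \cite{BN}, a variant of Temlyakov's nonlinear Kolmogorov width \cite{Tem}. When the set to be encoded is the whole unit ball or sphere, it has been studied in \cite{JK,MuMi}. There, lower bounds come from comparing volumes. For a manifold that comparison is not sharp, because it allows all the $N^m$ subspaces spanned by the dictionary to be tangent to $\M$.

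{\bf Lower bounds for data structures}. A dictionary is a linear data structure with $N$ cells, in which a query reads $m$ cells. We borrow from that subject the idea of keeping a small random sample of the cells and showing that it would carry too much information \cite{KT,PTW,Lar}.

In this paper we prove the following, stated here for $\mathcal C^2$ manifolds. Let $D_d=\frac d2\binom{2d}{d}$.
\begin{itemize}
\item[1.] If $d+1<D<d+1+D_d$, an explicit $(d+1)$-sparse code improves the exponent in \eqref{e:gmra} for every $\M$.
\item[2.] If $D\ge70d^2D_d$, the exponent in \eqref{e:gmra} is optimal. More generally, the optimal exponent is exactly $\frac2d+\frac{m-d-1}{D-m}$ for $d+1\le m\le D/(2d+2)$.
\item[3.] In general, write the optimal exponent as $\frac2d+\frac{m-\ell}{D-m}$, so that $\ell$ is the number of coefficients spent on the geometry. Then $\ell$ grows like $\min\{d,\log(D/d)\}$. We determine it up to $O(\log\log D)$ when $D\ge4d$ and $m$ lies between about $\log(D/d)$ and $D/\log D$.
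\end{itemize}
We do not locate the critical dimension exactly. For $\mathcal C^{1+\alpha}$ curves we show that the natural guess for its value implies the Kakeya conjecture.

Sec.~\ref{sec:construction} contains the construction and its approximation rate. The lower bounds and their consequences are stated in Sec.~\ref{sec:optimality}. Examples, including the connection with the Kakeya problem, are in Sec.~\ref{sec:examples}, and open questions in Sec.~\ref{sec:future}. The Appendix proves the lower bounds.

\section{Construction of the dictionaries}\label{sec:construction}

Fix $1\le d<D$ and $\alpha\in(0,1]$, and put
\[
s=1+\alpha,\qquad \kappa=d/\alpha .
\]
By a \emph{manifold} we mean a compact $d$-dimensional submanifold of $\R^D$ of class $\mathcal C^{1+\alpha}$, where $\mathcal C^{1+1}$ stands for $\mathcal C^2$. For a finite set $\Phi\subset\R^D$, let $\Sigma_m(\Phi)$ be the set of linear combinations of at most $m$ elements of $\Phi$. We always assume $1\le m<D$.

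\begin{defn}
The {\bf optimal error} of a manifold $\M$ is
\[
\mathcal E(\M;N,m)=\inf_{\#\Phi\le N}\ \sup_{y\in\M}\dist\big(y,\Sigma_m(\Phi)\big).
\]
The {\bf optimal exponent} $\gamma_m=\gamma_m(d,\alpha,D)$ is the supremum of the $\gamma$ such that $\mathcal E(\M;N,m)=O(N^{-\gamma})$ for every manifold $\M$. The {\bf overhead} $\ell_m$ is defined by
\begin{equation}\label{e:overhead}
\gamma_m=\frac sd+\frac{m-\ell_m}{D-m}.
\end{equation}
We say that {\bf GMRA is optimal} if $\gamma_{d+1}=s/d$.
\end{defn}

The results are expressed through the numbers
\begin{equation}\label{e:Dj}
D_j=\kappa\prod_{i=1}^{j-1}\Big(1+\frac{\kappa}{d-i}\Big)\quad(1\le j\le d),\qquad D_{d+1}=\infty .
\end{equation}
They satisfy $D_{j+1}\ge2D_j$. For $\alpha=1$ we have $D_j=\frac d2\binom{2d}{j}/\binom dj$.

The code of a point has two parts. The first uses a center at the finest scale, and tangent vectors taken at coarser and coarser scales. The second encodes the remainder with atoms that do not depend on $\M$.

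\subsection{Multi-scale tangent atoms}
A short tangential displacement does not need an accurate tangent plane. It can be encoded at a coarse scale, where there are few cells and each cell can afford many directions.

\begin{lem}\label{l:tangent}
For every manifold $\M$ and $1\le j\le d+1$, there are dictionaries $\Phi$ with $O(N)$ atoms such that $\dist(y,\Sigma_j(\Phi))=O(N^{-s/d+1/D_j})$, uniformly in $y\in\M$.
\end{lem}

\begin{proof}
By compactness it is enough to treat one chart $f:[0,1]^d\to\R^D$. Given $x$, let $x_0$ be a nearest point in a grid of mesh $N^{-1/d}$. For $j=d+1$ use the atoms $f(x_0),\partial_1f(x_0),\dots,\partial_df(x_0)$, which gives \eqref{e:gmra}.

For $j\le d$ put $b_i=D_i/D_j$ and
\[
w_i=N^{-1/d-(b_i-b_1)/\kappa},\qquad \theta_i=N^{-(1-b_i)/d}\qquad(1\le i\le j).
\]
By \eqref{e:Dj}, $\rho_i:=w_{i+1}/w_i=N^{-b_i/(d-i)}$. Also $w_i\theta_i^\alpha=w_j=N^{-s/d+1/D_j}$ for every $i$.

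Let $v_1=x-x_0$. Suppose that $i<j$, that $v_i$ is supported on $d-i+1$ coordinates, and that $\|v_i\|_\infty\le w_i$. If $v_i=0$, stop. Otherwise let $t_i$ be an entry of $v_i$ of largest modulus. In $v_i/t_i$ keep that entry, and round the other $d-i$ entries towards zero to multiples of $\rho_i$. Call the result $\xi_i$. Then $v_{i+1}=v_i-t_i\xi_i$ is supported on $d-i$ coordinates, and $\|v_{i+1}\|_\infty\le w_{i+1}$.

Let $x_i$ be a point nearest to $x$ in a grid of mesh $\theta_i$. Since $Df$ is $\alpha$-H\"older,
\[
\Big|f(x)-f(x_0)-\sum_{i<j}t_i\,Df(x_i)\xi_i\Big|\le C\Big(w_1^s+\sum_{i<j}w_i\theta_i^\alpha+w_j\Big)\le C'w_j .
\]
As $x$ varies, the atom $Df(x_i)\xi_i$ takes $O(\theta_i^{-d}\rho_i^{-(d-i)})=O(N)$ values.
\end{proof}

\subsection{Ambient atoms}
The second part is a form of residual quantization \cite{JG}, arranged so that each real coefficient removes one coordinate.

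\begin{lem}\label{l:ambient}
Let $1\le j\le m$. There is a set $\Theta$ of at most $C_DN$ vectors such that, for every $\Phi$ and $y$,
\[
\dist\big(y,\Sigma_m(\Phi\cup\Theta)\big)\le C_D\,N^{-(m-j)/(D-m)}\dist\big(y,\Sigma_j(\Phi)\big).
\]
\end{lem}

\begin{proof}
Write $y=y_0+r$, where $y_0$ lies in the span $V$ of $j$ atoms. We put the coordinate vectors $e_p$ in $\Theta$ and use them to replace redundant atoms, so that $\dim V=j$. Gaussian elimination, pivoting each time on the largest entry of a vector of $V$, gives $r'\in r+V$ that vanishes in $j$ coordinates and has $\|r'\|_\infty\le2^j\|r\|_\infty$.

Among the other coordinates of $r'$, let $t_i=r'_{p_i}$, $1\le i\le m-j$, be the largest in modulus, listed so that $|t_i|$ is nondecreasing. Let $r_1$ be the restriction of $r'$ to the remaining $D-m$ coordinates, and let $\rho=N^{-1/(D-m)}$.

Suppose $\|r_i\|_\infty\le\rho^{i-1}|t_i|$, as is the case for $i=1$. Round the entries of $r_i/t_i$ towards zero to multiples of $\rho^i$, obtaining $\xi_i$ (take $\xi_i=0$ if $t_i=0$). Then $r_{i+1}=r_i-t_i\xi_i$ has $\|r_{i+1}\|_\infty\le\rho^i|t_i|$, so the induction continues. At the end, $r'-\sum_it_i(e_{p_i}+\xi_i)$ has entries at most $\rho^{m-j}\|r'\|_\infty$. For each choice of coordinates, the atom $e_{p_i}+\xi_i$ takes at most $(3/\rho)^{D-m}=3^{D-m}N$ values.
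\end{proof}

\subsection{Approximation for manifolds}
The two lemmas together give the following.

\begin{thm}\label{t:upper}
For every manifold $\M$ and every $1\le j\le\min\{m,d+1\}$,
\[
\mathcal E(\M;N,m)=O\big(N^{-\frac sd+\frac1{D_j}-\frac{m-j}{D-m}}\big).
\]
In particular, $\ell_m\le j+(D-m)/D_j$.
\end{thm}

Each ambient atom adds $1/(D-m)$ to the exponent. The $(j+1)$-st geometric atom adds $1/D_j-1/D_{j+1}$, a quantity that decays exponentially in $j$. So geometric atoms stop paying once $D_j$ exceeds $D$. The last of the $d+1$ atoms of GMRA contributes only $1/D_d$.

The encoder involves no optimization. Once the chart coordinates of a point are known, it performs rounding, table look-up and one Gaussian elimination, for $O(Dm^2)$ arithmetic operations.

\section{Optimality}\label{sec:optimality}

Our main result bounds the overhead from below.

\begin{thm}\label{t:lower}
Let $\ell$ be any one of the following numbers:
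\begin{itemize}
\item[(a)] $\ell=0$;
\item[(b)] $\ell=k\big(1+\frac{4D_k}{D-km-d}\big)^{-1}$, where $1\le k\le\min\{m,d\}$ and $D>km+d$;
\item[(c)] $\ell=d+1$, provided that $m\ge d+1$ and $D>(d+1)m+d+32\kappa^2D_d$.
\end{itemize}
Arbitrarily close to any given manifold, in the $\mathcal C^{1+\alpha}$ norm, there is a manifold $\M$ with a nonempty open subset $\mathcal U$ such that, for every $\gamma>\frac sd+\frac{m-\ell}{D-m}$,
\[
\lim_{N\to\infty}\ \sup_{\#\Phi\le N}\ \mathrm{vol}\big\{y\in\mathcal U:\dist(y,\Sigma_m(\Phi))\le N^{-\gamma}\big\}=0 .
\]
In particular, $\ell_m\ge\ell$.
\end{thm}

The manifold $\M$ is a random perturbation of the given one, and the conclusion holds almost surely. It does not depend on $N$, while $\Phi$ may depend on $\M$ in any way. Since the statement concerns most points of $\mathcal U$, it also bounds the error in $L^p(\M)$ for every $p>0$.

The proof is in the Appendix. Its starting point is that $n$ atoms cannot be adapted to the perturbation in many more than $n$ cells. Hence a small random sample of the dictionary cannot span accurate tangent vectors at most points, except by chance. In fixed dimension chance does matter, since the sample spans polynomially many subspaces. A direct count of them gives (b), with a loss of order $D_k/D$. To remove the loss in (c), we show that a dictionary which is too good has its atoms localized on $\M$. The number of relevant subspaces is then controlled by the very quantity that we are trying to bound, and the inequality closes.

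\begin{cor}[Critical dimension]\label{c:critical}
If $d+1<D<d+1+D_d$, then GMRA is not optimal. If $D\ge70\kappa^2D_d$, then GMRA is optimal, and
\begin{equation}\label{e:exact}
\gamma_m=\frac{1+\alpha}d+\frac{m-d-1}{D-m}\qquad\text{for all}\quad d+1\le m\le\frac{D}{2d+2}.
\end{equation}
\end{cor}

\begin{proof}
For the first claim use Theorem \ref{t:upper} with $j=d$ and $m=d+1$. For the second, note that $d+32\kappa^2D_d<D/2$ and $d+1\le D/(2d+2)$. Now compare Theorem \ref{t:lower}(c) with Theorem \ref{t:upper} for $j=d+1$.
\end{proof}

For $\alpha=1$ we have $D_d\sim\sqrt d\,4^d/(2\sqrt\pi)$, and the two thresholds differ by a factor $O(d^2)$. Below the critical dimension the bounds still nearly agree.

\begin{cor}[All dimensions]\label{c:all}
Let $k$ be the number of indices $j$ with $D_j\le D$, and let $m\ge k+1$. Then $0\le\ell_m\le k+2$. If moreover $D\ge2(km+d)$, then
\begin{equation}\label{e:all}
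k-\log_2(k+1)-5\le\ell_m\le k+2 .
\end{equation}
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{t:upper} with $j=k+1$, and $\ell_m\ge0$ is Theorem \ref{t:lower}(a). For $k\ge1$ let $k'=k-\lceil\log_28k\rceil$. If $k=0$ or $k'<1$, the left side of \eqref{e:all} is negative. Otherwise $D_{k'}\le D/(8k)$, and Theorem \ref{t:lower}(b) gives $\ell_m\ge k'/(1+1/k)\ge k'-1$.
\end{proof}

For $\alpha=1$ and $D\ge2d$, the number $k$ is comparable to $\min\{d,\log(D/d)\}$. It equals $(1+o(1))\log_2(D/d)$ when $D/d\to\infty$ and $\log D=o(d)$.

It is also, up to $O(\log k)$, the sparsity needed to match the rate of GMRA. Indeed, $k+2$ coefficients suffice by Theorem \ref{t:upper}, if $k+2<D$. Conversely, suppose that $\gamma_j\ge s/d$ for some $j\le k+1$. Then $\ell_{k+1}\le j$ by Lemma \ref{l:ambient}. So \eqref{e:all} gives $j\ge k-\log_2(k+1)-5$, provided that $D\ge2(k^2+k+d)$.

\section{Examples}\label{sec:examples}

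\subsection{Some values}
For $\mathcal C^2$ manifolds the first threshold takes the following values.
\[
\begin{array}{c|ccccccccc}
d&1&2&3&4&5&6&7&8&10\\ \hline
D_d&1&6&30&140&630&2772&12012&51480&923780
\end{array}
\]
In the ambient dimension $D=784$ of the handwritten digits used in \cite{ACM}, GMRA is not optimal for any $6\le d\le782$. Take $d=30$, so that GMRA has exponent $1/15\approx0.067$ with $31$ coefficients. Since $D_6\approx1265$, Theorem \ref{t:upper} exceeds this exponent with $7$ coefficients, and reaches about $0.099$ with $31$.

These are statements about rates as $N\to\infty$. The constant in Lemma \ref{l:ambient} is exponential in $D$, and we make no claim about dictionaries of practical size.

\subsection{A connection to the Kakeya problem}
For curves, $D_1=1/\alpha$. Theorem \ref{t:upper} thus suggests that GMRA is optimal precisely when $D-2\ge1/\alpha$.

Recall that a Kakeya set is a compact subset of $\R^n$ containing a unit segment in every direction. The Kakeya conjecture for upper Minkowski dimension asserts that every such set has upper Minkowski dimension $n$. It is known for $n\le3$ (see \cite{WZ}), and to our knowledge it is open in high dimensions.

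\begin{prop}\label{p:kakeya}
Suppose that there are $\alpha_i\to0$ and integers $D^{(i)}$, with $\alpha_iD^{(i)}\to1$, such that GMRA is optimal for $\mathcal C^{1+\alpha_i}$ curves in $\R^{D^{(i)}}$. Then the Kakeya conjecture for upper Minkowski dimension holds for every $n$.
\end{prop}

\begin{proof}
Suppose a Kakeya set in $\R^n$ can be covered by $O(\delta^{-\beta_0})$ balls of radius $\delta$, with $\beta_0<n$. Project its $\lceil D/n\rceil$-th Cartesian power onto the first $D$ coordinates. The resulting set $K\subset\R^D$ contains a translate of $[0,1]v$ for every $|v|\le1$. It can be covered by $O(\delta^{-\beta})$ balls of radius $\delta$, where $\beta=\beta_0\lceil D/n\rceil$. Assume that $\alpha\beta<1$.

Let $f$ be an arclength parametrization of a $\mathcal C^{1+\alpha}$ curve, and cut it into $O(N)$ arcs $[t_0,t_0+1/N]$. For each arc choose $p$ with $p+[0,1]f'(t_0)\subset K$. On that arc,
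\[
f(t)=\big(f(t_0)-p/N\big)+b(t)/N,\qquad \dist(b(t),K)\le CN^{-\alpha}.
\]
The $CN^{-\alpha}$-neighborhood of $K$ has a $\delta$-net with $O(N^{\alpha\beta}(N^{-\alpha}/\delta)^D)$ points. This is $O(N)$ for $\delta=N^{-\alpha-(1-\alpha\beta)/D}$. The net and the vectors $f(t_0)-p/N$ form a dictionary, which shows that
\[
\gamma_2\ge1+\alpha+(1-\alpha\beta)/D>1+\alpha .
\]
Along the given sequence $\alpha\beta\to\beta_0/n<1$, so GMRA is eventually not optimal. This is a contradiction.
\end{proof}

\section{Future work}\label{sec:future}
Several questions remain.
\begin{itemize}
\item {\bf The exact law}. Is the best exponent in Theorem \ref{t:upper} always optimal when $D-m\ge d$? By Proposition \ref{p:kakeya}, a positive answer for all $\alpha$ would settle the Kakeya conjecture for upper Minkowski dimension. The case $\alpha=1$ may be easier.
\item {\bf Dense codes}. We expect \eqref{e:exact} to persist for $m$ much closer to $D$. Our argument adds up to $d+1$ subspaces of dimension $m$, and needs the sum to have large codimension.
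\item {\bf Finite samples}. It would be useful to build the atoms of Lemma \ref{l:tangent} from an empirical GMRA, and to find the dictionary size at which they begin to help.
\end{itemize}

\section{Appendix}

We prove Theorem \ref{t:lower}. Constants $C$ do not depend on $N$ or on the dictionary. We write $X\lesssim Y$ if $X\le N^{o(1)}Y$ as $N\to\infty$, uniformly in the dictionary and in the scales involved. Lebesgue measure is denoted by $|\cdot|$, the span of a set by $\myspan{\cdot}$, and $\{1,\dots,n\}$ by $[n]$. Put $L=km$ in case (b), $L=(d+1)m$ in case (c), and
\[
D'=D-L-d\ge1 .
\]
Case (a) does not use $L$ or $D'$.

\subsection{The random manifold}
Let $f_0:(-1,2)^d\to\R^D$ be a chart of the given manifold. Fix a smooth function $\psi$, equal to $1$ on $[0,1]^d$ and supported in $(-\frac12,\frac32)^d$. To each dyadic cube $Q=x_Q+[0,\theta)^d\subset[0,1)^d$ attach a $D\times(d+1)$ matrix $G_Q$. All entries of all these matrices are independent and uniform in $[-1,1]$. For a small constant $\sigma>0$, set
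\[
g_\theta(x)=\frac{\sigma\,\theta^s}{\log_2^2(2/\theta)}\sum_{Q\text{ of side }\theta}\psi\Big(\frac{x-x_Q}\theta\Big)\,G_Q\begin{pmatrix}1\\ (x-x_Q)/\theta\end{pmatrix},\qquad f=f_0+\sum_\theta g_\theta .
\]
The series converges in $\mathcal C^{1+\alpha}$, with norm $O(\sigma)$. Replacing $f_0$ by $f$ gives the manifold $\M$, and we take $\mathcal U=f((0,1)^d)$. From now on $x$ ranges over $[0,1)^d$.

For any $\theta>0$ let $J_\theta(x)$ be the $D\times(d+1)$ matrix $[f(x),\theta Df(x)]$. For a linear subspace $W$ define
\begin{align*}
\varphi_\theta(W,x)&=\theta^{-1}\min_{|\zeta|=1}\dist\big(J_\theta(x)\zeta,W\big)\\
&=\min_{\theta^2t^2+|v|^2=1}\dist\big(tf(x)+Df(x)v,W\big).
\end{align*}
By the second expression, $\varphi_\theta$ is nonincreasing in $\theta$. We say that $W$ is \emph{$\theta$-tangent at $x$} if $\varphi_\theta(W,x)\le\theta^\alpha$.

Write $f^\theta=f-g_\theta$. Then $|f-f^\theta|\le C\theta^s$. For $\theta_*\ge\theta$, computing $\varphi_{\theta_*}$ with $f^\theta$ in place of $f$ changes it by at most $C\theta^\alpha$.

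Let $Q$ have side $\theta\ge N^{-2}$, let $x\in Q$, and condition on all matrices except $G_Q$. Then $J_\theta(x)$ is a fixed matrix plus $\theta^sN^{-o(1)}G_QT$, where $T$ is bounded and $\det T=1$. The law of $G_QT$ is at most a constant times the uniform law on a box. So for a fixed $W$ the conditional probabilities satisfy
\begin{align}
\Prob\big(\dist(f(x),W)\le\rho\theta^s\big)&\lesssim\rho^{D-m}&&\text{if }\dim W\le m,\label{e:sb1}\\
\Prob\big(\varphi_\theta(W,x)\le\rho\theta^\alpha\big)&\lesssim\rho^{D'}&&\text{if }\dim W\le L.\label{e:sb2}
\end{align}
For \eqref{e:sb2}, note that on this event some column of $J_\theta(x)$ is within $\sqrt{d+1}\,\rho\theta^s$ of the span of $W$ and the other $d$ columns.

\subsection{Few atoms cannot follow the perturbation}
We first reduce to finitely many dictionaries, in a way that is insensitive to conditioning.

\begin{lem}\label{l:models}
For $n\le N^2$ there is a collection of at most $N^{Cn}$ $n$-tuples of vectors, called \emph{models}, with the following property. For any $a_1,\dots,a_n\in\R^D$ there is a model $a'_1,\dots,a'_n$ such that, for every $S\subset[n]$, the orthogonal projections onto $\myspan{a_i:i\in S}$ and $\myspan{a'_i:i\in S}$ differ by at most $N^{-D-5}$ in norm.
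\end{lem}

\begin{proof}
For $\#S\le D$ let $\Delta_S$ be the Gram determinant of $(a_i)_{i\in S}$. Where $\Delta_S\ne0$, let $P_S$ be the projection onto their span. The entries of $\Delta_SP_S$ are polynomials in the $a_i$. Consider the polynomials $\Delta_S$ and $\Delta_S(P_S)_{pq}-t\Delta_S$, where $t$ runs over a grid of mesh $N^{-D-5}/D$ in $[-1,1]$. There are at most $N^C$ of them, of degree at most $2D$, in $nD$ variables.

By Warren's theorem \cite{War,PR}, $p$ real polynomials of degree at most $e$ in $v$ variables take at most $(Cep)^v$ sign vectors in $\{-,0,+\}^p$. Choose one model for each sign vector. Two tuples with the same signs have the same independent subsets, and the corresponding projections are close.
\end{proof}

All distances compared below are at least $N^{-D-3}$, and the vectors involved are bounded. Passing to a model therefore preserves dimensions and changes our inequalities by at most a factor $2$.

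A \emph{list at scale $\theta$} is a finite family $\List(x)$ of subspaces that depends measurably on $x$ and on the matrices of scales other than $\theta$. Call $W$ \emph{bad at $x$} if the event in \eqref{e:sb1} holds, or, alternatively, the event in \eqref{e:sb2}. Let $p$ be the corresponding bound on its conditional probability.

\begin{lem}\label{l:lists}
For a given list and $t>0$, with probability at least $1-2^de^{-t}$,
\[
\big|\{x:\text{some }W\in\List(x)\text{ is bad at }x\}\big|\le2p\int\#\List(x)\,dx+2^dt\,\theta^d .
\]
\end{lem}

\begin{proof}
Split the cubes of side $\theta$ into $2^d$ classes, according to the parities of the entries of $x_Q/\theta$. Fix one class and condition on all matrices outside it. For $Q$ in the class, let $Y_Q\in[0,1]$ be the fraction of $Q$ occupied by the set in question. It depends only on $G_Q$, so these variables are independent. Also $\theta^d\,\E Y_Q\le p\int_Q\#\List$. Since $\E e^{Y_Q}\le e^{2\E Y_Q}$, we have $\sum Y_Q\le2\sum\E Y_Q+t$ with probability at least $1-e^{-t}$. Sum over the classes.
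\end{proof}

Each list and notion of badness used below is specified by a model of $n$ vectors, a bounded number of subsets of $[n]$, and a bounded number of powers of $2$ in $[N^{-C},N^C]$. There are at most $N^{Cn}$ such specifications. Apply Lemma \ref{l:lists} with $t=C'n\log N$, and then the Borel--Cantelli lemma. Almost surely, for all large $N$ and all these lists at once,
\begin{equation}\label{e:lists}
\big|\{x:\text{some }W\in\List(x)\text{ is bad at }x\}\big|\lesssim p\int\#\List(x)\,dx+n\theta^d .
\end{equation}
We fix such an $f$. The rest of the proof uses only the following consequences. In them, $\theta$ and $\theta_*$ are powers of $2$.

\begin{lem}\label{l:three}
\leavevmode
\begin{itemize}
\item[(i)] Let $\Phi$ consist of $N$ vectors, and let $N^{-2}\le\theta\le1$, $N^{-D-3}\le\epsilon\le\theta^s$ and $K\ge1$. Let $Z(x)$ be the number of $m$-tuples of atoms whose span is within $C_0\theta^s$ of $f(x)$, for a suitable constant $C_0$. Then
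\[
\big|\{x:\dist(f(x),\Sigma_m(\Phi))\le\epsilon,\ Z(x)\le K\}\big|\lesssim K(\epsilon/\theta^s)^{D-m}+N\theta^d .
\]
\item[(ii)] If $D'\ge\kappa$, $\dim W\le L$ and $\theta\ge N^{-1}$, then $W$ is $\theta$-tangent only on a set of measure $\lesssim\theta^d$.
\item[(iii)] Let $\Psi$ be a set of $n\le N^2$ vectors. Let $\F$ be a union of at most $m$ indexed families of the form $\{\myspan{b_1,\dots,b_r}:b_i\in\Psi_i\}$, with $r\le m$ and $\Psi_i\subset\Psi$. Let $N^{-1}\le\theta\le1$ and $\theta\le\theta_*\le N^C$, and assume that $D'\ge\kappa$ or $\theta_*\ge1$. Fix $q\ge1$, and let $K\ge1$ and $\rho\ge N^{-1}$. Consider the set of $x$ for which some $q$ members of $\F$, each $\theta_*$-tangent at $x$, have a sum $W$ with $\dim W\le L$ and $\varphi_\theta(W,x)\le\rho\theta^\alpha$. This set has measure
\[
\lesssim\frac{\#\F\,\theta_*^d}K+K^q\rho^{D'}+n\theta^d .
\]
\end{itemize}
\end{lem}

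\begin{proof}
In each part we pass to a model and round the parameters to powers of $2$.

(i) Consider the spans of $m$-tuples that lie within $C\theta^s$ of $f^\theta(x)$. Let $\List(x)$ consist of them if there are at most $K$, and let it be empty otherwise. Take $C$ large, and then $C_0$ large. For $x$ in the set considered, $\List(x)$ contains a subspace within $2\epsilon$ of $f(x)$. Apply \eqref{e:lists} and \eqref{e:sb1}.

(ii) Fix $\delta\in(0,1)$ and a power of two $\Lambda$ comparable to $N^\delta$. Let $v(\theta)$ be the measure of the set where $\varphi_\theta(W,x)\le(\theta/\Lambda)^\alpha$. Take $\List(x)=\{W\}$ if $\varphi_\theta(W,x)$, computed with $f^\theta$, is at most $C\theta^\alpha$. Take $\List(x)=\emptyset$ otherwise.

The list is nonempty on the set defining $v(\theta)$. Wherever it is nonempty we have $\varphi_\theta\le2C\theta^\alpha$, so by monotonicity $\int\#\List\le v(C'\Lambda\theta)$. Hence \eqref{e:lists} and \eqref{e:sb2} give
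\[
v(\theta)\lesssim\Lambda^{-\alpha D'}v(C'\Lambda\theta)+\theta^d .
\]
Now $\alpha D'\ge d$, and $v(\theta)\le\theta^d$ for $\theta\ge1$. After $O(1/\delta)$ iterations we get $v(\theta)\lesssim\theta^d$. The set where $W$ is $\theta$-tangent has measure at most $v(C\Lambda\theta)\lesssim N^{d\delta}\theta^d$. Let $\delta\to0$ along a sequence.

(iii) Let $\F(x)$ consist of the members of $\F$ for which $\varphi_{\theta_*}$, computed with $f^\theta$, is at most $C\theta_*^\alpha$. It contains all members that are $\theta_*$-tangent at $x$, and all its members are $C'\theta_*$-tangent at $x$. So $\int\#\F(x)\,dx\lesssim\#\F\,\theta_*^d$, by (ii) or, when $\theta_*\ge1$, trivially. The set where $\#\F(x)>K$ accounts for the first term.

Elsewhere let $\List(x)$ consist of the sums of $q$ members of $\F(x)$ that have dimension at most $L$. Apply \eqref{e:lists} and \eqref{e:sb2}.
\end{proof}

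\subsection{A dictionary that is too good}
Suppose that Theorem \ref{t:lower} fails. Then there is $\gamma>\frac sd+\frac{m-\ell}{D-m}$ such that, for infinitely many $N$, some dictionary $\{a_1,\dots,a_N\}$ approximates $f(x)$ within $N^{-\gamma}$ on a set of measure bounded below. We may assume $\gamma\le D+3$. Choose $z$ with
\begin{equation}\label{e:z}
m-\ell<z<(D-m)(\gamma-s/d).
\end{equation}
Let $h$ be the power of $2$ with $N^{-1/d}\le h<2N^{-1/d}$, and let $Z=\lfloor N^z\rfloor$.

Apply Lemma \ref{l:three}(i) with $K=Z$ and with $\theta$ comparable to $N^{-1/d-\delta}$, for a small $\delta>0$. Both terms on the right tend to zero. So on a set of $x$ of measure bounded below, there are at least $Z$ tuples $A\in[N]^m$ such that
\begin{equation}\label{e:close}
\dist\big(f(x),\myspan{a_{A_1},\dots,a_{A_m}}\big)\le h^s .
\end{equation}
This is impossible if $z>m$, which proves case (a).

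For each such $x$, keep the first $Z$ of these tuples. For a dyadic cube $Q$ of side $h$, let $\mu_Q$ be the measure on the resulting pairs $(x,A)$, $x\in Q$, given by $dx/|Q|$ times counting measure divided by $Z$. Its $x$-marginal has density at most $1$ with respect to $dx/|Q|$. For $S\subset[m]$, let $\mu_Q(A_S)$ be the mass of the pairs whose tuple agrees with $A$ on $S$.

The tuples with $\mu_Q(A)\le N^{-m-1}$ carry mass at most $1/N$. Pigeonhole the others according to the dyadic sizes of all the $\mu_Q(A_S)$, and pass to a subsequence of $N$. We obtain a function $H$ on the subsets of $[m]$, and a collection of \emph{good} cubes of total measure $N^{-o(1)}$. Each good cube has a set $\A_Q$ of tuples, of total mass $N^{-o(1)}$, such that
\begin{equation}\label{e:H}
\mu_Q(A_S)=N^{-H(S)+o(1)}\qquad(A\in\A_Q,\ S\subset[m]).
\end{equation}
The tuples in $\A_Q$ therefore have $N^{H(S)+o(1)}$ distinct restrictions to $S$.

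The function $H$ is monotone, $H(\emptyset)=0$ and $H(\{i\})\le1$. Since $\mu_Q(A)\le1/Z$, we have $H([m])\ge z$. Moreover $H$ is submodular: this follows from \eqref{e:H} and
\[
\sum_{A_{S\cup T}}\frac{\mu_Q(A_S)\,\mu_Q(A_T)}{\mu_Q(A_{S\cap T})}\le1 .
\]

We order the $m$ positions by the standard greedy decomposition of a submodular function (cf.~\cite{Fuj}). Start with $P=\emptyset$. Choose a nonempty $T$, disjoint from $P$, that minimizes $(H(P\cup T)-H(P))/\#T$. Let $u_i$ be this minimum for $i\in T$, add $T$ to $P$, and repeat. Relabel the positions in the order in which they were chosen, and call the successive values of $\#P$, including $0$ and $m$, \emph{breakpoints}.

By minimality, $0\le u_1\le\dots\le u_m\le1$. Put $U_j=u_1+\dots+u_j$. For every breakpoint $j$ and every $S\subset[m]\setminus[j]$,
\begin{equation}\label{e:spread}
H([j])=U_j,\qquad H([j]\cup S)-H([j])\ge\sum_{i\in S}u_i .
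\end{equation}
To see the inequality, add the parts of $S$ one block at a time, using submodularity and the minimality of each block. In particular,
\begin{equation}\label{e:Um}
U_m\ge z .
\end{equation}

\subsection{Sampling the dictionary}
For $x\in Q$ write $\hat x=(1,(x-x_Q)/h)\in\R^{d+1}$. If $V\subset\R^{d+1}$ is a subspace of dimension at most $j\le d$, then
\begin{equation}\label{e:vol}
\big|\{x\in Q:\dist(\hat x,V)\le w\}\big|\le Cw^{d+1-j}|Q| .
\end{equation}
Indeed, the vectors $t\hat x$ with $1\le t\le2$ lie in a bounded part of the $2w$-neighborhood of $V$.

Call $x_0,\dots,x_j\in Q$ \emph{$w$-independent} if each $\hat x_l$ is at distance at least $w$ from the span of the others. Then $|\sum\lambda_l\hat x_l|\ge w\max|\lambda_l|$ for all real $\lambda_l$. For any $x\in Q$, Taylor's formula gives
\begin{equation}\label{e:taylor}
\sum_l\lambda_lf(x_l)=J_h(x)\,T_x\sum_l\lambda_l\hat x_l+O\big(h^s\max|\lambda_l|\big),
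\end{equation}
where $T_x(t,y)=(t,y-t(x-x_Q)/h)$. Both $T_x$ and its inverse are bounded.

The next lemma produces tangent vectors from a small sample. It finds $j+1$ tuples that share their first $j$ atoms, and eliminates those atoms. The sampling step is the usual second moment argument for spread measures (cf.~\cite{FKNP}).

\begin{lem}\label{l:sample}
Let $j$ be a breakpoint with $j\le d$ and $j<m$, and let $0<2\delta<u_{j+1}$. There are sets $\Psi_i\subset[N]$, $j<i\le m$, with $\#\Psi_i\lesssim N^{1-u_i+\delta}$, such that the following holds for at least half of the good cubes $Q$. There are $A^0,\dots,A^j\in\A_Q$ with $A^l_i\in\Psi_i$ for all $l$ and all $i>j$, for which the subspace $W=\myspan{a_{A^l_i}:0\le l\le j,\ i>j}$ satisfies
\[
\varphi_h(W,x)\le Ch^\alpha N^{U_j/(d+1-j)+\delta}\qquad(x\in Q).
\]
\end{lem}

\begin{proof}
Fix a good cube. By \eqref{e:H}, some value of $A_{[j]}$ is shared by tuples of $\A_Q$ of total mass $N^{-U_j+o(1)}$. Let $\nu$ be $\mu_Q$ conditioned on these tuples. Its $x$-marginal has density $\lesssim N^{U_j}$ with respect to $dx/|Q|$. By \eqref{e:spread}, $\nu(A_S)\lesssim\prod_{i\in S}N^{-u_i}$ for every $S\subset[m]\setminus[j]$.

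Draw $(x_l,A^l)$, $0\le l\le j$, independently from $\nu$, and put $w=N^{-U_j/(d+1-j)-\delta}$. By \eqref{e:vol}, the points $x_l$ are $w$-independent with probability $1-o(1)$. Let $\pi$ be the law of the array $B=(A^l_i)_{0\le l\le j,\,i>j}$, conditioned on this event. For any set $R$ of positions $(l,i)$, the $\pi$-probability of prescribed values on $R$ is $\lesssim\prod_{(l,i)\in R}N^{-u_i}$.

Independently for each position $(l,i)$, form $\Psi_{l,i}$ by keeping each element of $[N]$ with probability $p_i=N^{\delta-u_i}<1$. Let
\[
X=\Big(\prod_{l,i}p_i\Big)^{-1}\sum_B\pi(B)\,\mathbf 1\{B_{l,i}\in\Psi_{l,i}\text{ for all }l,i\}.
\]
Then $\E X=1$. Grouping pairs of arrays by the set $R$ on which they agree, we get
\[
\E X^2\le1+\sum_{R\ne\emptyset}N^{-\delta\#R+o(1)}=1+o(1).
\]
So $X>0$ with probability $1-o(1)$, uniformly in the cube. The size bounds for $\Psi_i=\bigcup_l\Psi_{l,i}$ also hold with probability $1-o(1)$. Hence one choice of the sample has the required sizes and gives $X>0$ for at least half of the good cubes.

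For such a cube we have $w$-independent points $x_l$ and sampled tuples $A^l$ with the same first $j$ entries. By \eqref{e:close}, $f(x_l)$ is within $h^s$ of $c_l+W$, where $c_l$ lies in the span of the $j$ common atoms. The $j+1$ vectors $c_l$ satisfy a relation $\sum\lambda_lc_l=0$ with $\max|\lambda_l|=1$. By \eqref{e:taylor}, the vector $\zeta=T_x\sum\lambda_l\hat x_l$ has $|\zeta|\ge w/C$ and $\dist(J_h(x)\zeta,W)\le Ch^s$.
\end{proof}

We now compare this with Lemma \ref{l:three}(iii). Let $k\le d+1$ be as in the theorem in case (b), and let $k=d+1$ in case (c), so that $L=km$ in both cases. Suppose that there are an integer $r\ge1$ and a number $b\ge0$ with the following property.

\smallskip
\noindent$(*)$ For each breakpoint $j<k$ with $u_{j+1}>0$, and each sample as in Lemma \ref{l:sample}, there are $\F$ and $\theta_*\ge hN^{u_{j+1}/d}$ as in Lemma \ref{l:three}(iii), formed from the sampled atoms, with $\#\F\,\theta_*^d\lesssim N^{b+m\delta}$. For every good $Q$ and every sampled $A\in\A_Q$, the subspace $\myspan{a_{A_i}:i>j}$ is a sum of $r$ members of $\F$ that are $\theta_*$-tangent at all points of $Q$.
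\smallskip

\begin{lem}\label{l:recursion}
If $(*)$ holds, then
\[
U_k\le\frac{4\kappa rb}{D'}\prod_{l=1}^{k-1}\Big(1+\frac\kappa{d+1-l}\Big).
\]
\end{lem}

\begin{proof}
Let $j<k$ be a breakpoint with $u=u_{j+1}>0$, and apply Lemma \ref{l:sample}. The sample has $n\lesssim N^{1-u+\delta}$ atoms. Choose $\theta\ge h$ comparable to $hN^{(u-2\delta)/d}$, so that $n\theta^d\lesssim N^{-\delta}$. On a set of measure $N^{-o(1)}$, the subspace $W$ of Lemma \ref{l:sample} has dimension at most $L$ and satisfies
\[
\varphi_\theta(W,x)\le\varphi_h(W,x)\le\rho\theta^\alpha,\qquad \rho=CN^{U_j/(d+1-j)+\delta-(u-2\delta)/\kappa}.
\]
Apply Lemma \ref{l:three}(iii) with $q=(j+1)r$ and $K=N^{b+(m+1)\delta}$. The first and third terms are $\lesssim N^{-\delta}$, so $K^q\rho^{D'}\ge N^{-o(1)}$. Letting $\delta\to0$, we find
\begin{equation}\label{e:step}
u_{j+1}\le\frac{\kappa\,U_j}{d+1-j}+(j+1)\frac{\kappa rb}{D'} .
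\end{equation}
This is trivial when $u_{j+1}=0$. Between breakpoints the left side is constant and the right side is nondecreasing, so \eqref{e:step} holds for all $j<k$. Iterating,
\[
U_k\le\frac{\kappa rb}{D'}\sum_{j=0}^{k-1}(j+1)\prod_{l=j+1}^{k-1}\Big(1+\frac\kappa{d+1-l}\Big).
\]
Every factor in the products is at least $2$, and $\sum_{j\ge0}(j+1)2^{-j}=4$.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem \ref{t:lower}(b)]
Let $b=\sum_{i=1}^m(1-u_i)$. By \eqref{e:z} and \eqref{e:Um}, $b<\ell$. Let $\F$ consist of all the spans $\myspan{a_{A_i}:i>j}$ with $A_i\in\Psi_i$, so that $\#\F\lesssim N^{b+m\delta}$. If $\theta_*$ is a large constant, every subspace is $\theta_*$-tangent everywhere, because $\varphi_{\theta_*}\le|f(x)|/\theta_*$. So $(*)$ holds with $r=1$.

By Lemma \ref{l:recursion} and \eqref{e:Dj}, $U_k\le4D_kb/D'$. But $b\ge k-U_k$. Hence $b\ge k/(1+4D_k/D')=\ell$, a contradiction.
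\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}(c)]
Put
\[
U=U_{d+1},\qquad V=\sum_{i>d+1}(1-u_i),\qquad \tau=U_m-z\ge0 .
\]
Since $U_m=U+(m-d-1)-V$ and $z>m-d-1$, we have
\begin{equation}\label{e:key}
\tau+V<U .
\end{equation}
In particular $U>0$. We show that \eqref{e:key} localizes each of the first $d+1$ atoms.

Let $Q$ be a good cube, let $A\in\A_Q$, and let $F=\myspan{a_{A_1},\dots,a_{A_m}}$. The points paired with $A$ fill a fraction $Z\mu_Q(A)=N^{-\tau+o(1)}$ of $Q$. By \eqref{e:vol} with $j=d$, they include $d+1$ points that are $N^{-\tau-o(1)}$-independent. By \eqref{e:close} and \eqref{e:taylor},
\[
\dist\big(J_h(x)\zeta,F\big)\lesssim h^sN^\tau|\zeta|\qquad(x\in Q,\ \zeta\in\R^{d+1}).
\]
For $i\le d+1$, the subspace
\[
Y_i=\myspan{a_{A_i},\,a_{A_{d+2}},\dots,a_{A_m}}
\]
has codimension at most $d$ in $F$. So there is a unit vector $\zeta\in\R^{d+1}$ for which the projection of $J_h(x)\zeta$ onto $F$ lies in $Y_i$. This gives $\varphi_h(Y_i,x)\lesssim h^\alpha N^\tau$.

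Let $\theta_*$ be the least power of $2$ that is at least $hN^{U/\alpha}$. Since $\tau<U$, each $Y_i$ is $\theta_*$-tangent at all points of $Q$ when $N$ is large.

Now let $j\le d$ be a breakpoint with $u_{j+1}>0$, and take a sample as in Lemma \ref{l:sample}. Note that $\theta_*\ge hN^{u_{j+1}/d}$. Let $\F$ consist of all subspaces spanned by one sampled atom from a position $i$ with $j<i\le d+1$, together with one sampled atom from each of the positions $d+2,\dots,m$. Then
\[
\#\F\,\theta_*^d\lesssim N^{1+V+m\delta}\,N^{-1+\kappa U}\le N^{(\kappa+1)U+m\delta}.
\]
Also $\myspan{a_{A_i}:i>j}=Y_{j+1}+\dots+Y_{d+1}$, and $D'\ge\kappa$. So $(*)$ holds with $r=d+1$, repeating summands if necessary, and with $b=(\kappa+1)U$.

By \eqref{e:Dj}, $\prod_{i=1}^d(1+\kappa/i)=(\frac1\kappa+\frac1d)D_d\le2D_d/d$. Lemma \ref{l:recursion} therefore yields
\[
U\le\frac{4\kappa(\kappa+1)(d+1)}{D'}\cdot\frac{2D_d}d\;U\le\frac{32\kappa^2D_d}{D'}\;U<U,
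\]
which is the desired contradiction.
\end{proof}

\end{document}
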